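# Repeated Defaults under Optimal Clearing in Financial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calafiore, Fracastoro and Proskurnikov proposed to replace pro-rata clearing by a two-stage rule: first minimize the total unpaid debt, then select the optimal payment matrix of least Euclidean norm. Under pro-rata clearing, a larger shock never rescues a defaulted bank. We determine how badly this property fails under optimal clearing, and how much of it can be restored. Under the two-stage rule, as the outside assets of a single bank decrease, another bank can default and recover $n^{\Theta(n)}$ times in a network with $n$ nodes. The order of the exponent is tight, and deciding whether a given bank survives all shock sizes in an interval is coNP-complete. Along any line of increasing shocks, an entropic second stage keeps the loss optimal, allows at most $n-1$ default episodes per bank, and makes this test polynomial. Its price is the largest default set among the optimal matrices. No loss-minimizing rule can guarantee fewer than $\lfloor (n-3)/2\rfloor$ episodes, and for every such rule survival under independently varying shocks is coNP-hard to decide.

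## 1. Introduction

When a financial institution cannot pay its debts, a clearing rule determines which creditors bear the shortfall, and hence which institutions fail next. In the model of Eisenberg and Noe [9] all creditors are paid in proportion to their claims. Payments are then monotone in the outside assets, so a bank that survives a scenario also survives every milder one. This property is what allows a stress test to examine only the most severe scenario in a range.

Proportionality can be costly for the system as a whole. Calafiore, Fracastoro and Proskurnikov [3] proposed to drop it and to minimize the total unpaid debt by linear programming; see also [1] for socially optimal clearing. The linear program may have many solutions, and [3] adds a second stage that selects the one of least Euclidean norm. The resulting rule is unambiguous and efficiently computable for each given shock. As noted in [3], however, the banks must accept it before the shock is known. A bank asked to do so will want to know which shocks it would survive.

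We study this question by counting *default episodes*, the separate intervals of shock sizes on which a bank defaults. We also study the complexity of testing survival over a segment or a box of scenarios.

Our first contribution concerns the two-stage rule. A bank can have $n^{(1/6-o(1))n}$ episodes, even if the network is acyclic and of bounded depth and only one bank is shocked. It can never have more than $n^{(1+o(1))n}$. The closest earlier constructions, for parametric network flows [7, 15, 23], give $2^{\Theta(n)}$ changes and use arc costs that are not available in clearing.

Our second contribution determines how far the rule can be improved without giving up optimality of the loss. The worst-case results are summarized below.

| | pro-rata rule | two-stage rule | best loss-optimal rule |
|---|---|---|---|
| episodes along a stress path | $1$ | $n^{\Theta(n)}$ | between $\lfloor\frac{n-3}{2}\rfloor$ and $n-1$ |
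| survival along a stress path | polynomial | coNP-complete | polynomial |
| survival on a box | polynomial | coNP-complete | coNP-hard |

Questions about defaults are known to be hard in models with cross-holdings and failure costs [14], and in models with credit default swaps [20]. Our networks contain only plain debt and have no default costs. For pro-rata clearing, changes of the default set under worst-case shocks of growing size are studied in [2].

Sections 2 and 3 fix the notation and the model. Section 4 analyzes the two-stage rule and compares the results with earlier work. Section 5 treats arbitrary loss-optimal rules, and Section 6 lists what remains open. The proofs are collected in the appendix, Section 7.

## 2. Preliminaries and notation

Inequalities between vectors or matrices are entrywise, as are the minimum $\wedge$ and the maximum $\vee$. We write $[x]_+\doteq\max(x,0)$, and $\mathbf 1$ is the vector of ones. For a square matrix $Q$ we put $\operatorname{div}Q\doteq Q\mathbf 1-Q^\top\mathbf 1$. Graphs are directed and have no loops or parallel arcs. The *depth* of an acyclic graph is the largest number of arcs on a path. In complexity statements all data are rational and written in binary.

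## 3. Financial networks and stress tests

A financial network on $n$ nodes, also called banks, is a matrix $\bar P\ge0$ with zero diagonal. Bank $i$ owes $\bar p_{ij}$ to bank $j$, and the $m$ pairs with $\bar p_{ij}>0$ are the arcs. The total liabilities of $i$ are $\bar p_i\doteq\sum_j\bar p_{ij}$, and its *total claims* are $\sum_j\bar p_{ji}$. The vector of outside assets is $c\ge 0$.

For a payment matrix $P$, define the *shortfalls*, *deficits* and *equities*
$$
Q\doteq\bar P-P,\qquad d\doteq\operatorname{div}\bar P-c,\qquad \zeta\doteq c-\operatorname{div}P=\operatorname{div}Q-d .
$$
The first stage of [3] is the linear program
$$
\min\ \sum_{i,j}q_{ij}\quad\text{subject to}\quad 0\le Q\le\bar P,\quad \operatorname{div}Q\ge d. \tag{1}
$$
It is feasible, since $Q=\bar P$ satisfies the constraints. Let $\mathcal S^*(c)$ be the polytope of payment matrices corresponding to its solutions. Each of them respects limited liability and the absolute priority of debt [3, Lemma 4].

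**Definition 1.** A *loss-optimal rule* assigns to each pair $(\bar P,c)$ a matrix in $\mathcal S^*(c)$. The *two-stage rule* [3, Proposition 1] assigns the minimizer of $\sum p_{ij}^2$ over $\mathcal S^*(c)$.

Bank $z$ *defaults* if $q_{zj}>0$ for some $j$. Otherwise it *survives*.

**Definition 2.** A *stress path* is a segment $c(t)=c(0)-t\sigma\ge0$, $t\in[0,T]$, with $\sigma\ge0$. Bank $i$ is *shocked* if $\sigma_i>0$. A *default episode* of $z$ under a given rule is a connected component of the set of $t$ at which $z$ defaults.

The *path test* asks whether a given bank survives at every point of a given stress path. The *box test* asks the same for every $c$ with $\underline c\le c\le\bar c$.

Under the pro-rata rule with relative liability matrix $A$, the dominant clearing vector is the greatest element of $\{p:0\le p\le\bar p,\ c+A^\top p\ge p\}$ [3, Lemma 1]. This set grows with $c$. Hence each bank has at most one episode, and either test takes one linear program.

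## 4. The two-stage rule

### 4.1. Circuits inside a financial network

Our lower bounds rest on the fact that the second stage can be made to minimize a large class of piecewise quadratic functions.

**Definition 3.** A *circuit of width $K$* is a function $E(x)$ of finitely many real variables, each labelled *inner* or *outer*. It is the sum of a linear function and of terms of two kinds.

1. *Links* $\frac12(v-\varepsilon u)^2$, with $v$ outer, $u$ inner and $\varepsilon=\pm1$. There is at most one link for each pair $(v,u)$.
2. *Rectifiers* $\frac12[v-\theta]_+^2$, with $v$ outer and threshold $\theta\in\mathbb R$. There are at most $K$ for each $v$, counted with multiplicity.

The sum of the links must be positive definite. One inner variable $u_0$ is the *input*, and $x(t)$ denotes the minimizer of $E(x)-tu_0$.

A circuit is strongly convex, so $x(t)$ is unique and continuous in $t$.

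**Lemma 1.** *Consider a circuit of width $K$ with $N$ variables and $r$ links and rectifiers in total. Let $u',u''$ be inner variables, possibly equal, and let $T>0$ and $\Theta\in\mathbb R$. There is an acyclic network of depth at most $8$, with $n=2N+K+13$ nodes and at most $2r+2n+1$ arcs, with two banks $s,z$ and fixed outside assets at all banks except $s$, such that:*

1. *$\bar p_s\ge T$, and for $c_s=\bar p_s$ no bank defaults under the two-stage rule;*
2. *for $c_s=T-t$ with $t\in[0,T]$, bank $z$ defaults under the two-stage rule if and only if $u'(t)+u''(t)<\Theta$.*

*For rational data the network can be computed in polynomial time.*

In the proof, each variable is represented by two mirror-image banks whose second-stage multipliers deviate from a reference level by opposite amounts. A bank placed symmetrically between mirror images stays at the reference level. Therefore $K$ such banks can serve the rectifiers of all the variables at once without coupling them. This sharing is what takes the next result beyond exponential growth.

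### 4.2. The number of default episodes

**Theorem 1.** *The following holds under the two-stage rule.*

1. *For all integers $K\ge2$ and $L\ge1$ there are an acyclic network of depth at most $8$, with $n=6L+K+15$ nodes and at most $(K+3)n$ arcs, and a stress path along which some bank has at least $K^L/2$ default episodes. Only one bank is shocked, and no bank defaults at the start of the path.*
2. *In every network with $n$ nodes and $m$ arcs, every bank has at most $\big(2\mathrm e(1+2m/n)\big)^n$ default episodes along every stress path.*

The worst case is thus governed by the average degree.

**Corollary 1.** *For large $n$ and integers $5\le D\le n/2$, the largest number of episodes under the two-stage rule, over networks with $n$ nodes and at most $Dn$ arcs, is $D^{\Theta(n)}$ with absolute implied constants. With no restriction on the arcs, it lies between $n^{(1/6-o(1))n}$ and $n^{(1+o(1))n}$.*

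For the lower bounds take $K=D-3$ and $K=\lfloor n/\log n\rfloor$ respectively, put $L=\lfloor(n-K-15)/6\rfloor$, and add isolated nodes. The upper bounds follow from statement 2. ∎

### 4.3. Complexity of the path test

Theorem 1 rules out tracing the payments along a stress path in polynomial time. The next result shows that no other method decides survival efficiently, unless P = NP.

**Theorem 2.** *For the two-stage rule, the path test and the box test belong to coNP. The path test is coNP-complete, even for acyclic networks of depth at most $8$ with one shocked bank.*

**Remark 1.** The networks behind Theorems 1 and 2 use finely tuned liabilities with many digits, and the reduction in Theorem 2 is from the weakly NP-hard problem PARTITION. These are worst-case statements, and they make no claim about the random networks simulated in [3]. The lower bounds of Section 5 use only small integers.

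### 4.4. Discussion: Theorems 1 and 2 vs. earlier results

Zadeh [23] constructed minimum-cost flow problems whose solution changes exponentially often as the flow value grows. Disser and Skutella [7] simplified the construction and proved that it is NP-hard to decide whether a given arc is ever used. The proof of Theorem 2 borrows their idea of comparing two counters perturbed by a PARTITION instance. Both works use exponentially large arc costs. In (1) every arc has cost one, and Theorem 3 below shows that the behavior of their networks cannot be forced by the first stage alone.

Exponentially long solution paths are also known for flows with piecewise quadratic, arc-dependent costs [15], and for regularization paths in statistics [11, 17]. These bounds are of order $2^{\Theta(n)}$. We know of no earlier bound of order $2^{\Omega(n\log n)}$ for quadratic flows on $n$-node graphs without parallel arcs. For quadratically regularized linear programs, the monotonicity of the support in the regularization weight is studied in [13]. Here the parameter is instead the right-hand side.

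Several ingredients are classical. They are the correspondence between quadratic programs and networks of resistors and diodes [6], the composition of sawtooth maps to multiply oscillations [19, 21], and the exactness of small quadratic perturbations of linear programs [18].

## 5. Lifting the minimum-norm condition

### 5.1. An entropic second stage

The *entropic rule* selects the matrix in $\mathcal S^*(c)$ that minimizes
$$
\sum_{(i,j):\ \bar p_{ij}>0} q_{ij}\log\frac{q_{ij}}{\bar p_{ij}},\qquad 0\log0\doteq0. \tag{2}
$$
This function is continuous and strictly convex, so the matrix is unique. Entropic selection among the solutions of a linear program is a standard device [4].

**Theorem 3.** *Under the entropic rule, a bank defaults if and only if it defaults in some matrix of $\mathcal S^*(c)$. In every network with $n$ nodes, every bank has at most $n-1$ default episodes along every stress path. The episodes can be computed in polynomial time, and so the path test is polynomial.*

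**Remark 2.** The first statement is the price of the improvement: the entropic rule has the largest default set among all optimal matrices. On the other hand, a bank that passes the entropic path test survives along that path under every loss-optimal rule, including the two-stage rule.

### 5.2. Limits for every loss-optimal rule

Some repetition of defaults is forced by the first stage.

**Example 1.** Consider a chain $w_3\to w_2\to w_1\to w_0$ in which each of $w_3,w_2,w_1$ owes its total claims to the next node. Bank $a$ owes $2$ to each of $w_1,w_3$, and $1$ to $z$. Bank $z$ owes $1$ to $b$, and $b$ owes $2$ to each of $w_0,w_2$. The only outside assets are $c_a=c_b=x$.

Problem (1) maximizes total payments. A unit paid to $w_r$ contributes $r+1$ to this total, and passing a unit from $a$ to $b$ through $z$ adds $2$.

- For $x=3$, the third unit of $a$ yields $2+1$ through $z$ and only $2$ through $w_1$, so $z$ survives.
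- For $x=2$, each unit of $a$ yields $4$ through $w_3$ and only $2+1$ through $z$, so $z$ defaults.
- For $x=1$, bank $b$ can no longer pay $w_2$ in full. The route through $z$ now yields $2+3>4$, so $z$ survives again.

Extending the chain shows that the bound of Theorem 3 is optimal up to a factor that tends to two.

**Theorem 4.** *For every $n\ge5$ there are an acyclic network with $n$ nodes, a stress path with two shocked banks, and a bank that has at least $\lfloor(n-3)/2\rfloor$ default episodes under every loss-optimal rule.*

The polynomial test of Theorem 3 does not extend from segments to boxes, unless P = NP.

**Theorem 5.** *From a 3-CNF formula one can construct in polynomial time an acyclic network of depth $4$, a bank $z$ with $\bar p_z=1$, and a box of outside assets, with integer data at most $3n$, such that:*

1. *if the formula is unsatisfiable, then $z$ pays in full in every matrix of $\mathcal S^*(c)$, for every $c$ in the box;*
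2. *if the formula is satisfiable, then at some vertex $c$ of the box $z$ pays nothing in every matrix of $\mathcal S^*(c)$.*

*Consequently the box test is strongly coNP-hard for every loss-optimal rule.*

## 6. Conclusions

Minimizing the systemic loss forces a linear number of default episodes in the worst case, and it makes the box test intractable. The minimum-norm second stage adds a much larger irregularity of its own, with $n^{\Theta(n)}$ episodes and an intractable test for a single shocked bank. The entropic second stage removes this additional irregularity, at the price of larger default sets.

Two constants remain undetermined: the exponent in Corollary 1, between $1/6$ and $1$, and the factor of two between Theorems 3 and 4. We also do not know whether a loss-optimal rule can have both inclusion-minimal default sets and polynomially many episodes, or what happens when payments must be integers, as in [5].

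## 7. Appendix

### 7.1. Technical preliminaries

The dual of (1) is
$$
\max_{\lambda\ge0}\ \Phi_c(\lambda),\qquad \Phi_c(\lambda)\doteq d^\top\lambda-\sum_{i,j}\bar p_{ij}[\lambda_i-\lambda_j-1]_+ .
$$
Let $\Lambda(c)$ be its nonempty set of maximizers. We use two standard facts.

*Complementary slackness.* A feasible $Q$ and a vector $\lambda\ge0$ are both optimal if and only if, for all arcs and nodes,
$$
q_{ij}>0\Rightarrow\lambda_i-\lambda_j\ge1,\qquad q_{ij}<\bar p_{ij}\Rightarrow\lambda_i-\lambda_j\le1,\qquad \lambda_i>0\Rightarrow\zeta_i=0. \tag{3}
$$
In particular, a vector $\lambda$ that satisfies (3) with one feasible $Q$ satisfies it with every optimal $Q$.

*Strict complementarity* [12]. There is $\lambda\in\Lambda(c)$ with $\lambda_i-\lambda_j<1$ on every arc where all optimal $Q$ vanish.

The first part of the next lemma is an instance of Topkis's monotonicity argument [22].

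**Lemma 2.**

1. *If $c\ge c'$, $\lambda\in\Lambda(c)$ and $\lambda'\in\Lambda(c')$, then $\lambda\wedge\lambda'\in\Lambda(c)$ and $\lambda\vee\lambda'\in\Lambda(c')$.*
2. *Let $\lambda\in\Lambda(c)$, fix a node $z$, and put $k_i\doteq\lceil\lambda_i-\lambda_z\rceil$. Let $\hat\lambda_i$ be the number of distinct values $k_j$ smaller than $k_i$. Then $\hat\lambda\in\Lambda(c)\cap\{0,\dots,n-1\}^n$.*

**Proof.** A convex function of $\lambda_i-\lambda_j$ is submodular. Therefore
$$
\Phi_c(\lambda\wedge\lambda')+\Phi_{c'}(\lambda\vee\lambda')-\Phi_c(\lambda)-\Phi_{c'}(\lambda')\ \ge\ (c-c')^\top[\lambda-\lambda']_+\ \ge\ 0,
$$
which proves statement 1. Each of the maps $\lambda\mapsto k$ and $k\mapsto\hat\lambda$ preserves the relations "difference $\ge1$" and "difference $\le1$". Also, $\lambda_i=0$ implies $\hat\lambda_i=0$. Hence (3) is preserved. ∎

The following is an explicit form of exact regularization [18].

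**Lemma 3.** *Let $M>n\max\bar p_{ij}$. A matrix $P$ supported on the arcs is the two-stage matrix if and only if there is $\mu\in\mathbb R^n$ such that, for all arcs and nodes,*
$$
p_{ij}=\min\big(\bar p_{ij},[M-\mu_i+\mu_j]_+\big),\qquad \mu\ge0,\qquad\zeta\ge0,\qquad\mu_i\zeta_i=0. \tag{4}
$$

**Proof.** These are the optimality conditions for minimizing $\frac12\sum p_{ij}^2-M\sum p_{ij}$ subject to $0\le P\le\bar P$ and $\zeta\ge0$. It suffices to show that the unique minimizer $P$ lies in $\mathcal S^*(c)$, because $\sum p_{ij}$ is constant on that set.

Add a root node and arcs from each $i$ to the root carrying $\zeta_i$. Feasible matrices then become flows with supplies $c$. Suppose that a feasible $P'$ has a larger sum than $P$. The circulation from $P$ to $P'$ decomposes into simple cycles of the residual graph of $P$ [16, Chapter 9].

One of these cycles increases $\sum p_{ij}$. It does so at an integer rate, hence at rate at least $1$, and it contains at most $n$ original arcs. A small step along it is feasible and changes the objective at rate at most $n\max\bar p_{ij}-M<0$. This is a contradiction. ∎

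### 7.2. Proofs of the main results

**Proof of Lemma 1.**

*Step 1: a probe.* Add outer variables $v',v''$, and put
$$
E_1\doteq E-tu_0+\tfrac12(v'+u')^2+\tfrac12(v''+u'')^2,\qquad \chi\doteq\tfrac12(v'+v''+\Theta).
$$
The minimizer of $E_1$ is $x(t)$ extended by $v'=-u'(t)$ and $v''=-u''(t)$. The gradient of $[\chi]_+^2$ vanishes where $\chi\le0$. Thus, if $\chi\le0$ at the minimizer of either $E_1$ or $E_1+[\chi]_+^2$, the two minimizers coincide. Consequently,
$$
\chi>0\text{ at the minimizer of }E_1+[\chi]_+^2\iff u'(t)+u''(t)<\Theta. \tag{5}
$$

Extend the minimizer of $E_1+[\chi]_+^2$ by an inner variable $y=\frac12(v'-v''+\Theta)$, and call the result $\hat x(t)$. At this point $v'-y+\Theta=v''+y=\chi$. Hence $\hat x(t)$ is a stationary point of
$$
E_1+\tfrac12[v'-y+\Theta]_+^2+\tfrac12[v''+y]_+^2 .
$$

Choose $X$ with $\|\hat x(t)\|_\infty\le X$ on $[0,T]$. Such a bound is computable in polynomial time. Indeed, the Hessian $H$ of the links of $E_1$ is a positive definite integer matrix of order $N+2$, so its least eigenvalue is at least $(\operatorname{tr}H)^{-(N+1)}$. By strong convexity, the norm of the minimizer is at most the norm of the gradient at $0$ divided by this number.

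*Step 2: one kind of term.* Replace each link $\frac12(v-\varepsilon u)^2$ by $\frac12[v-\varepsilon u+2X]_+^2-2X(v-\varepsilon u)$. This does not change the gradient at $\hat x(t)$. Thus $\hat x(t)$ is stationary for a function of the form
$$
\tfrac12\sum_e[v_e-\varepsilon_eu_e-\theta_e]_+^2-\beta^\top x-tu_0,\qquad\varepsilon_e\in\{-1,0,1\}.
$$
There are $r+4$ terms $e$, the rectifiers are those with $\varepsilon_e=0$, and $\beta$ and $\theta_e$ do not depend on $t$. Let $q_e\doteq[v_e-\varepsilon_eu_e-\theta_e]_+$, evaluated at $\hat x(t)$. For outer $v$ and inner $u$, stationarity reads
$$
\sum_{e:\,v_e=v}q_e=\beta_v,\qquad -\sum_{e:\,u_e=u}\varepsilon_eq_e=\beta_u+t\,\mathbb 1_{\{u=u_0\}}. \tag{6}
$$

*Step 3: the core.* For each of the $N+3$ variables $x$ create banks $x^+$ and $x^-$, and create $K$ further banks called hubs. Together they form the *core*. Assign levels $\lambda$ as follows: $v^+$ has level $3$ and $v^-$ has level $1$ for outer $v$, and all other core banks have level $2$. Put $\pi_{x^\pm}\doteq\pm\hat x(t)_x$ and $\beta_{x^\pm}\doteq\pm\beta_x$, and put $\pi=\beta=0$ on the hubs.

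Each term $e$, with $v=v_e$ and $u=u_e$, gives two *core arcs*:

- $v^+\to u^+$ and $u^-\to v^-$, if $\varepsilon_e=1$;
- $v^+\to u^-$ and $u^+\to v^-$, if $\varepsilon_e=-1$;
- $v^+\to h$ and $h\to v^-$, if $\varepsilon_e=0$, where different rectifiers of the same $v$ use different hubs $h$.

No parallel arcs arise. Each of the two arcs $i\to j$ descends one level and satisfies $q_e=[\pi_i-\pi_j-\theta_e]_+$. Put shortfall $q_e$ on both. By (6), the net shortfall leaving core bank $i$ along core arcs is $\beta_i$, plus $t$ at $u_0^+$ and minus $t$ at $u_0^-$. At a hub, the two arcs of each term cancel.

Fix $M>2X+\max_e|\theta_e|$, and give both arcs of $e$ the liability $M-\theta_e>0$. The corresponding payments are
$$
p_{ij}=\min(\bar p_{ij},\,M-\pi_i+\pi_j)>0. \tag{7}
$$

*Step 4: the other banks.* Add $s,s_1,s_2$ at levels $5,4,3$, and $w_0,\dots,w_3$ with $w_k$ at level $k$. Add the following arcs:

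- $s\to s_1\to s_2\to u_0^+$ and $u_0^-\to w_1$, each with liability $T$;
- $s\to i$ with liability $\beta_i$, for each core bank with $\beta_i>0$;
- $i\to w_3$ for each core bank, with a liability exceeding the total claims of $i$;
- $w_3\to w_2\to w_1\to w_0$, each with liability equal to the total claims of its debtor.

A core bank receives outside assets $c_i\doteq(\operatorname{div}\bar P)_i-\min(\beta_i,0)>0$, so that $d_i=\min(\beta_i,0)$. The banks $s_1,s_2,w_0,\dots,w_3$ receive none. All banks other than $s$ have $d_i\le0$. Hence $Q=0$ is feasible when $c_s=\bar p_s$, which proves statement 1.

There are $2(N+3)+K+7=n$ nodes and at most $2(r+4)+2(n-7)+7=2r+2n+1$ arcs. The graph is acyclic. No path is longer than one of the form $s,s_1,s_2,u_0^+,v^-,w_3,w_2,w_1,w_0$, which has $8$ arcs.

*Step 5: the first stage.* Let $c_s=T-t$, so that $d_s=t+\sum_i[\beta_i]_+$. Complete the core shortfalls to a matrix $Q$ as follows. Put shortfall $t$ on the paths $s\to s_1\to s_2\to u_0^+$ and $u_0^-\to w_1\to w_0$. Leave the arcs from $s$ to the core entirely unpaid, and pay all other arcs in full.

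By Step 3, every bank except $w_0$ has zero equity, and $\zeta_{w_0}\ge0$. The arcs from $s$ to the core descend at least two levels. The arcs into $w_3$ do not descend. All other arcs descend exactly one level. Hence $Q$ and the level vector $\lambda$ satisfy (3), and $Q$ is optimal.

By (3), every optimal $Q'$ agrees with $Q$ on the arcs from $s$ to the core and on the arcs into $w_3$, and it has zero equity outside $w_0$. The balances at $s,s_1,s_2,w_3,w_2$, the sum of the balances over the core, and the balance at $w_1$ then force agreement on all non-core arcs. Thus $\Delta\doteq P'-P$ is supported on core arcs, and $\operatorname{div}\Delta=0$.

*Step 6: the second stage.* On core arcs,
$$
M-\pi_i+\pi_j=(M\lambda_i-\pi_i)-(M\lambda_j-\pi_j).
$$
A difference of node potentials is orthogonal to $\Delta$, so
$$
\sum p_{ij}\Delta_{ij}=\sum_{\text{core arcs}}\big(p_{ij}-(M-\pi_i+\pi_j)\big)\Delta_{ij}.
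$$
By (7), a coefficient on the right is nonzero only if it is negative and $p_{ij}=\bar p_{ij}$. In that case $\Delta_{ij}\le0$. The sum is therefore nonnegative, and $P$ has the least norm in $\mathcal S^*(c)$.

Finally let $z\doteq y^+$. Its liability to $w_3$ is paid in full. Its only other liability is to $(v'')^-$, with shortfall $[v''+y]_+=[\chi]_+$. Statement 2 now follows from (5). ∎

**Proof of Theorem 1, statement 1.**

*Step 1: the circuit.* For $0\le k\le L$ put
$$
\delta_k\doteq\big(4K(K+2)^2\big)^{L-k},\qquad H_k\doteq K(K+2)\delta_k .
$$
Take inner variables $u_0,\dots,u_L$ and outer variables $f_k,g_k$ for $0\le k<L$. Stage $k$ has the links
$$
\tfrac12(f_k-u_k)^2+\tfrac12(g_k-u_k)^2+\tfrac12(f_k+u_{k+1})^2+\tfrac12(g_k-u_{k+1})^2,
$$
whose sum vanishes only if all four variables vanish.

Give $f_k$ one rectifier with threshold $0$. For each $j=1,\dots,K-1$ add two rectifiers with threshold $j\delta_k$, on $f_k$ if $j$ is even and on $g_k$ if $j$ is odd. There is no linear term. This is a circuit of width $K$, with $N=3L+1$ and $r=L(2K+3)$.

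*Step 2: a sawtooth.* Let $\varphi_k(x)\doteq2x+\sum[x-\theta]_+$, summed over the rectifiers of $f_k$, and define $\psi_k$ in the same way for $g_k$. Both functions vanish at $0$ and have slopes in $[2,K+2]$. For $j=0,\dots,K$, the difference $\varphi_k-\psi_k$ at $j\delta_k$ equals $0$ if $j$ is even and $\delta_k$ if $j$ is odd.

Put $S_k\doteq\psi_k^{-1}-\varphi_k^{-1}$ and $\xi_{k,j}\doteq\varphi_k(j\delta_k)$. Then $0=\xi_{k,0}<\dots<\xi_{k,K}\le H_k$, and
$$
S_k(\xi_{k,j})=0\quad(j\text{ even}),\qquad S_k(\xi_{k,j})\ge\frac{\delta_k}{K+2}=4H_{k+1}\quad(j\text{ odd}). \tag{8}
$$
Both inverses are increasing and $\frac12$-Lipschitz, and both vanish at $0$. In particular $|S_k(u)|\le|u|/2$.

*Step 3: the effect of the later stages.* Put $J_k\doteq2u_k-f_k-g_k$ for $k<L$, and $J_L\doteq0$. Stationarity at $x(t)$ gives $J_0=t$ and
$$
f_k=\varphi_k^{-1}(u_k-u_{k+1}),\qquad g_k=\psi_k^{-1}(u_k+u_{k+1}),\qquad 2u_{k+1}+J_{k+1}=g_k-f_k .
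$$
We show by downward induction that $J_k$ lies between $0$ and $2u_k$. This is clear for $k=L$.

Suppose that $J_{k+1}=\kappa u_{k+1}$ with $\kappa\in[0,2]$. By the properties of the inverses, $g_k-f_k=S_k(u_k)+\eta u_{k+1}$ for some $\eta\in[0,1]$. Hence
$$
S_k(u_k)=(2+\kappa-\eta)\,u_{k+1},\qquad 1\le2+\kappa-\eta\le4. \tag{9}
$$
It follows that $|u_{k+1}|\le|u_k|/2$, so $u_k\pm u_{k+1}$ have the sign of $u_k$. Therefore $f_k+g_k$ lies between $0$ and $u_k$, and $J_k$ lies between $u_k$ and $2u_k$. This completes the induction.

For $k=0$ we obtain $t/2\le u_0(t)\le t$. By (8) and (9), whenever $u_k(t)=\xi_{k,j}$ we have $u_{k+1}(t)=0$ for even $j$ and $u_{k+1}(t)\ge H_{k+1}$ for odd $j$.

*Step 4: counting.* Call a closed interval a *$k$-sweep* if $u_k$ equals $0$ at one endpoint and is at least $H_k$ at the other. With $T\doteq2H_0$, the interval $[0,T]$ is a $0$-sweep.

By continuity, a $k$-sweep contains a monotone sequence of points at which $u_k$ equals $\xi_{k,0},\dots,\xi_{k,K}$. It therefore contains $K$ $(k+1)$-sweeps with disjoint interiors. Thus $[0,T]$ contains $K^L$ $L$-sweeps with disjoint interiors.

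Apply Lemma 1 with $u'=u''=u_L$ and $\Theta=H_L$, and let $c_s$ decrease from $\bar p_s$ to $0$. Bank $z$ defaults at one endpoint of each $L$-sweep and survives at the other. An episode can contain the default endpoints of at most two of these sweeps, one extending to each side. Hence there are at least $K^L/2$ episodes.

The network has $n=6L+K+15$ nodes. Since $L\le n/6$, it has at most $2L(2K+3)+2n+1\le(K+3)n$ arcs. ∎

**Proof of Theorem 1, statement 2.** Take $M$ as in Lemma 3. The *pattern* of $\mu\in\mathbb R^n$ is the list of signs, in $\{-,0,+\}$, of the $h\doteq2m+n$ affine functions
$$
\mu_i,\qquad M-\mu_i+\mu_j,\qquad M-\mu_i+\mu_j-\bar p_{ij}.
$$
The pattern determines which arcs are paid in full in (4). For a fixed pattern, (4) is a system of linear equations and strict or weak linear inequalities in $(c,\mu)$. The values of $t$ at which it is solvable therefore form an interval. So the number of episodes is at most the number of patterns.

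Let $\nu(h,n)$ be the largest number of patterns of $h$ hyperplanes in $\mathbb R^n$. A new hyperplane splits each face that it crosses into three, and the crossed faces give distinct faces within that hyperplane. Hence $\nu(h,n)\le\nu(h-1,n)+2\nu(h-1,n-1)$, with $\nu(0,n)=\nu(h,0)=1$. It follows that
$$
\nu(h,n)\le\sum_{k=0}^n2^k\binom hk\le\Big(\frac{2\mathrm eh}{n}\Big)^n .\qquad∎
$$

**Proof of Theorem 2.** A pattern in which $z$ defaults, and whose linear system is solvable with $c$ on the path or in the box, certifies failure of the test. Solvability is checked by linear programming, so both tests are in coNP. It remains to prove hardness.

*Step 1: an exact absolute value.* For inner $u,\tilde u$ and outer $f,g$, consider
$$
R_\tau(u,f,g,\tilde u)\doteq\tfrac12\Big((f-u)^2+(g+u)^2+(f+\tilde u)^2+(g+\tilde u)^2+[f-\tau]_+^2+[g+\tau]_+^2\Big)-\tau f+\tau g .
$$
The sum of its links is positive definite. Let $\kappa\ge0$, $\alpha\doteq1/(7+6\kappa)$ and $\kappa'\doteq(7-\alpha)/6$. We claim that
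$$
\min_{f,g,\tilde u}\Big(R_\tau+\tfrac12\kappa\tilde u^2\Big)=\tfrac12\kappa'(u-\tau)^2-\tau^2,\quad\text{attained at }\tilde u=\alpha|u-\tau|. \tag{10}
$$
Expansion gives $R_\tau(u,f,g,\tilde u)=R_0(u-\tau,f-\tau,g+\tau,\tilde u)-\tau^2$. Also, $R_0$ is invariant under $(u,f,g)\mapsto(-u,g,f)$. So we may assume $\tau=0$ and $u\ge0$.

The point
$$
\tilde u=\alpha u,\qquad f=\tfrac13(1-\alpha)u\ge0,\qquad g=-\tfrac12(1+\alpha)u\le0
$$
satisfies the stationarity equations $3f=u-\tilde u$, $2g=-u-\tilde u$ and $(2+\kappa)\tilde u+f+g=0$. The minimum value vanishes at $u=0$, and its derivative in $u$ is $2u-f+g=\kappa'u$. This proves (10).

*Step 2: chains.* Define
$$
\kappa_L\doteq0,\qquad\alpha_k\doteq\frac1{7+6\kappa_{k+1}},\qquad\kappa_k\doteq\frac{7-\alpha_k}6=\frac{8+7\kappa_{k+1}}{7+6\kappa_{k+1}},\qquad\gamma_k\doteq\prod_{j<k}\alpha_j .
$$
These rationals have $O(L^2)$ bits. For a sequence $A=(A_0,\dots,A_{L-1})$, put $\tau_k\doteq\gamma_kA_k$ and
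$$
E^A\doteq\sum_{k=0}^{L-1}\Big(R_{\tau_k}(u_k,f_k,g_k,u_{k+1})+\kappa_k\tau_ku_k\Big).
$$
By (10) and downward induction, minimizing stages $k,\dots,L-1$ with $u_k$ fixed leaves $\frac12\kappa_ku_k^2$ plus a constant, and gives $u_{k+1}=\alpha_k|u_k-\tau_k|$. Hence $u_k=\gamma_kY_k^A$, where
$$
Y_0^A\doteq u_0,\qquad Y^A_{k+1}\doteq|Y^A_k-A_k|.
$$

*Step 3: the reduction.* PARTITION asks whether given positive integers $\omega_0,\dots,\omega_{L-1}$ admit signs $\varepsilon_k$ with $\sum\varepsilon_k\omega_k=0$. It is NP-complete [10]. Put
$$
\Omega\doteq\sum\omega_k,\qquad A_k\doteq2^{L-k}\Omega,\qquad B_k\doteq A_k+\omega_k .
$$
In both sequences each term exceeds the sum of the later ones.

Consider the circuit $E^A+E^B$, in which the two chains share only $u_0$. Then $u_0(t)=t/(2\kappa_0)$. Since $\kappa_0<7/6$, this value covers $[0,2A_0]$ as $t$ ranges over $[0,T]$, where $T\doteq5A_0$. Apply Lemma 1 to the last variables of the two chains, with $\Theta=\gamma_L$. Then $z$ defaults at $c_s=T-t$ exactly when $Y_L^A+Y_L^B<1$.

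Suppose that $\sum\varepsilon_k\omega_k=0$, where we may assume $\varepsilon_0=1$. Take $u_0=\sum\varepsilon_kA_k=\sum\varepsilon_kB_k$, which lies in $[0,2A_0]$. By induction $Y_k^A=|\sum_{j\ge k}\varepsilon_jA_j|$, and likewise for $B$. Thus $Y_L^A=Y_L^B=0$, and $z$ defaults.

Conversely, suppose that $Y_L^A+Y_L^B<1$. Unrolling $Y^A_k=A_k\pm Y^A_{k+1}$ and the same relation for $B$ gives signs $\varepsilon_k,\varepsilon'_k$ with
$$
u_0=\sum\varepsilon_kA_k\pm Y_L^A=\sum\varepsilon_k'B_k\pm Y_L^B .
$$
The two sums are integers at distance less than $1$, so they are equal. Hence $\sum(\varepsilon_k-\varepsilon_k')A_k=\sum\varepsilon_k'\omega_k$. The left side is a multiple of $4\Omega$, and the right side has absolute value at most $\Omega$. Both therefore vanish, and the PARTITION instance is solvable. ∎

**Proof of Theorem 3.**

*Step 1: the default set.* Let $Q$ minimize (2). Suppose that an optimal $Q'$ is positive on an arc where $Q$ vanishes. The one-sided derivative of (2) from $Q$ towards $Q'$ is then $-\infty$, a contradiction. This proves the first statement.

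*Step 2: survival in terms of the dual.* Write $\Lambda(t)$ for $\Lambda(c(t))$. We may assume that $z$ has a creditor. For $r=0,\dots,n-2$ put
$$
\mathcal T_r\doteq\{t:\ \text{some }\lambda\in\Lambda(t)\text{ satisfies }\lambda_z\le r\le\lambda_j\text{ for all creditors }j\text{ of }z\}.
$$
If $t\in\mathcal T_r$, then $z$ survives by (3).

Conversely, suppose that $z$ survives at $t$. By Step 1 and strict complementarity, some $\lambda\in\Lambda(t)$ has $\lambda_z-\lambda_j<1$ for all creditors $j$. The vector $\hat\lambda$ of Lemma 2 then satisfies $\hat\lambda_z\le\hat\lambda_j$ for all these $j$. At most $n-2$ nodes have a smaller value than $z$, so $\hat\lambda_z\le n-2$. Thus $z$ survives exactly on $\mathcal T_0\cup\dots\cup\mathcal T_{n-2}$.

*Step 3: each $\mathcal T_r$ is an interval.* Let $t_1<t<t_2$, and let $\lambda^1,\lambda^2$ witness that $t_1,t_2\in\mathcal T_r$. Take any $\lambda\in\Lambda(t)$. By Lemma 2, $(\lambda\vee\lambda^1)\wedge\lambda^2\in\Lambda(t)$. Its entry at $z$ is at most $\lambda^2_z\le r$. Its entry at a creditor $j$ is at least $\min(\lambda_j^1,\lambda_j^2)\ge r$. Hence $t\in\mathcal T_r$.

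If $\mathcal T_0$ is nonempty, it contains $0$: take the minimum of a witness and any element of $\Lambda(0)$. The complement of the $n-1$ intervals therefore has at most $n-1$ components.

*Step 4: computation.* By Lemma 2, the set $\Lambda(t)\cap\{0,\dots,n-1\}^n$ is nonempty and has a least element, which is nondecreasing in $t$. This element takes at most $n^2$ values. The optimal value of (1) is therefore a convex function of $t$ with at most $n^2$ affine pieces.

Its breakpoints are found with $O(n^2)$ linear programs by the method of [8]. One intersects the supporting lines at the two ends of an interval, solves (1) at the intersection point, and recurses if the value there lies above the lines. Using the integer dual solutions of Lemma 2 keeps all numbers of polynomial size.

For fixed $\lambda$, the function $t\mapsto\Phi_{c(t)}(\lambda)$ is an affine minorant of the optimal value. If it touches at an interior point of a piece, it touches on the whole piece. So $\Lambda(t)$ is constant on the interior of each piece, and by Step 2 so is the status of $z$. It remains to maximize $\sum_jq_{zj}$ over $\mathcal S^*(c(t))$ at the endpoints and the midpoint of each piece. ∎

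**Proof of Theorem 4.** Let $R\doteq\lfloor(n-3)/2\rfloor$. Take banks $a,b,z,w_0,\dots,w_{2R-1}$, and one isolated node if $n$ is even. The liabilities are:

- $1$ on $a\to z$ and on $z\to b$;
- $2$ on $a\to w_{2j-1}$ and on $b\to w_{2j-2}$ for $j=1,\dots,R$, which we call the $j$th *exits* of $a$ and $b$;
- the total claims of $w_k$ on $w_k\to w_{k-1}$, for $k\ge1$.

Let $c_a=c_b=2R+1-t$ for $t\in[0,2R+1]$, with no other outside assets. Then $d_a=t$, $d_b=t-2$, and $d_z=d_{w_k}=0$ for $k\ge1$.

Fix $i\in\{1,\dots,R\}$. In both cases below, each $w_k$ with $k\ge1$ passes on its incoming shortfall, all arcs not mentioned are paid in full, and $\lambda_{w_k}=k$ for all $k$.

At $t=2i$, leave entirely unpaid the first $i$ exits of $a$ and the first $i-1$ exits of $b$. Put $\lambda_a=2i$ and $\lambda_z=\lambda_b=2i-1$. All equities except that of $w_0$ vanish. The $j$th exits of both banks have $\lambda$-difference $2(i-j)+1$, so (3) holds. Since $\lambda_z-\lambda_b=0$, bank $z$ survives in every optimal matrix.

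At $t=2i+1$, leave entirely unpaid the first $i$ exits of both banks and the arcs $a\to z\to b$. Put $\lambda_a=2i+2$, $\lambda_z=2i$ and $\lambda_b=2i-1$. Again all equities except that of $w_0$ vanish. The $j$th exits of $a$ and $b$ have differences $2(i-j)+3$ and $2(i-j)+1$, so (3) holds. Since $\lambda_a-\lambda_z=2$, bank $z$ receives nothing in every optimal matrix, and it defaults.

The points $t=3,5,\dots,2R+1$ thus lie in $R$ different episodes. ∎

**Proof of Theorem 5.** Let the formula have $N$ variables and $N'\ge1$ clauses, each a nonempty set of at most three literals. Take a bank $v_i$ for each variable, a bank for each of the $2N$ literals $\ell$ and each clause $C$, and banks $a,b,z,w_0,w_1,w_2$. The following arcs have liability $1$:

- from $v_i$ to its two literals and to $b$;
- from $\ell$ to $w_2$ and to each of the $m_\ell$ clauses containing $\ell$;
- from $a$ to every clause and to $z$, and from $z$ to $b$.

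Each clause $C$ owes $|C|$ to $w_1$, and $b$ owes $N$ to $w_1$. On $w_2\to w_1\to w_0$ each debtor owes its total claims. The box is given by $c_\ell\in[0,m_\ell+1]$, $c_{v_i}=2$ and $c_a=N'$, with no other outside assets.

The depth is $4$, and all data are at most $3(N+N')\le3n$. The deficits are
$$
d_a=d_{v_i}=1,\qquad d_b=d_C=-1,\qquad d_z=d_{w_1}=d_{w_2}=0,\qquad d_\ell=m_\ell-c_\ell .
$$

*Statement 1.* Suppose that $q_{zb}>0$ in an optimal $Q$ for some $c$ in the box, and take $\lambda\in\Lambda(c)$. We apply (3) repeatedly to find a satisfying assignment.

First, $\lambda_z\ge\lambda_b+1>0$, so $\zeta_z=0$ and $q_{az}=q_{zb}>0$. Then $\lambda_a\ge\lambda_b+2$, so the shortfalls of $a$ sum to $1$.

For every clause we thus have $q_{aC}<1$, whence $\lambda_C\ge\lambda_a-1\ge\lambda_b+1$. So $\zeta_C=0$, that is,
$$
q_{Cw_1}=q_{aC}-1+\sum_{\ell\in C}q_{\ell C}.
$$
Since $q_{Cw_1}\ge0$, some $\ell\in C$ has $q_{\ell C}>0$, and this literal satisfies $\lambda_\ell\ge\lambda_b+2$.

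The same equation gives $q_{Cw_1}<|C|$. Hence $\lambda_{w_1}\ge\lambda_C-1\ge\lambda_b$, and so $q_{bw_1}=0$. Now $\zeta_b\ge0$ gives $q_{zb}+\sum_iq_{v_ib}\le1$. For every $i$ it follows that $q_{v_ib}<1$, and so $\lambda_{v_i}\le\lambda_b+1$. As $d_{v_i}=1$, bank $v_i$ has a positive shortfall to one of its literals, and that literal satisfies $\lambda_\ell\le\lambda_b$.

The set $\{\ell:\lambda_\ell\ge\lambda_b+2\}$ therefore meets every clause and contains no complementary pair. The formula is satisfiable.

*Statement 2.* Given a satisfying assignment, put $c_\ell=0$ for true literals and $c_\ell=m_\ell+1$ for false ones. Put shortfall $1$ on $a\to z\to b$, on the arc from each $v_i$ to its false literal, and on the arcs from true literals to their clauses. A clause with $k\ge1$ true literals has shortfall $k-1$ to $w_1$, and $w_1$ passes on its incoming shortfall. All other arcs are paid in full.

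All equities except that of $w_0$ vanish, and (3) holds with
$$
\lambda=\begin{cases}3&\text{at }a\text{ and the true literals},\\ 2&\text{at }w_2\text{ and the clauses},\\ 1&\text{at }z,\ w_1\text{ and the }v_i,\\ 0&\text{at }b,\ w_0\text{ and the false literals}.\end{cases}
$$
Since $\lambda_a-\lambda_z=2$, bank $z$ receives nothing in every optimal matrix. It has no outside assets, so it pays nothing. ∎
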